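# Admissible Revision under Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

Booth and Meyer placed restrained and lexicographic revision at the two ends of the class of admissible revision operators. We ask which members of this class let an agent make up its mind when the same finite sequence of sentences is repeated to it. Consider admissible operators on total preorders that satisfy Booth and Meyer's postulate (U) and are *structural*, meaning that the outcome depends only on which plausibility levels meet the input and its negation. We prove a dichotomy for them. Either every sequence, heard twice, has exactly the effect of lexicographic revision, or some sequence makes the agent alternate forever between two incompatible knowledge bases. Without the two extra assumptions, lexicographic revision is the only admissible operator on total preorders for which a second hearing never changes the preorder. Restrained revision is as far from settling as it could be. Deciding whether it settles on a given sequence is PSPACE-complete, and the longest period of its beliefs over $N$ valuations is $(N!)^{1-o(1)}$. Both results hold for jointly consistent inputs.

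## 1. Introduction

Agents are often told the same things more than once. A database polls its sources in a fixed order, or a juror rereads a file. A theory of iterated belief revision should say what comes of this. One may reasonably hold that a second hearing adds nothing, or that it adds weight. It is harder to accept that an agent should go on changing its verdict forever, although it has long since heard everything there is to hear.

The issue surfaces in the paper in which Booth and Meyer (2006) introduced *admissible* revision, a strengthening of the framework of Darwiche and Pearl (1997). Their restrained revision is the most conservative admissible operator, and the lexicographic revision of Nayak (1994) is the least conservative. When discussing how to choose between such operators they consider, in their Example 6, a pair of inputs repeated by a single source. They expect the outcome to be the same as if the pair had been given once. We ask which operators meet this expectation in general, and which at least reach some final verdict.

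The answer is that restraint and a final verdict are largely incompatible. We first show that a very mild form of restraint already yields endless alternation, however rich the epistemic states are (Theorem 1). Our main result, Theorem 5, concerns structural admissible operators on total preorders that satisfy (U). If such an operator always reaches a final verdict, then it reaches the lexicographic verdict, and does so by the second hearing. Theorem 6 shows that the stronger demand that the second hearing change nothing singles out lexicographic revision among *all* admissible operators on total preorders. We then determine how badly restrained revision fails. The question whether it settles is PSPACE-complete (Theorem 8), and its longest period matches, in the exponent, the number of linear orderings of the valuations (Theorem 10).

The closest characterisation results are those of Chandler and Booth (2019). They show that natural, restrained and lexicographic revision are the only Darwiche-Pearl operators on total preorders satisfying neutrality and two independence conditions. They also observe that an unqualified independence condition, due to Glaister (1998), leaves only lexicographic revision. We use that observation at the end of Lemma 3. The difference is that we assume no independence condition: we derive one from the requirement that the agent stop changing its mind. Schwind, Konieczny and Pino Pérez (2023) obtain strong restrictions on operators on total preorders in another way, by generalising the Darwiche-Pearl postulates beyond a single step.

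Cycles under repeated revision were exhibited by Baltag and Smets (2009), using sentences about the agent's own beliefs, whose truth values change along the way. All our inputs are plain propositional sentences. Sauerwald and Beierle (2022) proved iterated revision Turing complete by building the machine into the operator, whereas our operator is fixed and the program lies in the inputs. Inference from an explicitly listed sequence of revisions by the standard operators is $\Delta^p_2$-complete (Liberatore, 1997, 2023), and the redundancy of a revision within such a sequence has been studied by Liberatore (2025a). Those results do not address indefinite repetition.

Section 2 recalls the framework. Section 3 introduces two postulates for repetition and shows how they fail. Section 4 characterises the operators that satisfy them, and Section 5 analyses restrained revision. Section 6 examines the assumptions, concludes, and lists some open questions.

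### 1.1 Notation

The propositional language is generated by finitely many atoms, at least two. Its valuations, or *worlds*, form the set $V$, and $N=|V|$. Inputs are consistent sentences, which we identify with their non-empty sets of models $A\subseteq V$.

A *message* $\Gamma$ is a non-empty finite sequence of inputs. We write $\mathbb E*\Gamma$ for the result of revising the epistemic state $\mathbb E$ by these inputs in turn, and $\Gamma^t$ for $t$ consecutive copies of $\Gamma$. Each copy is called a *pass*.

The equivalence classes of a total preorder are its *levels*, and the *first* level is the most plausible. We say that $x$ *precedes* $y$ if $x\prec y$, and that they are *tied* if $x\sim y$. An input *splits* a level if the level contains both a model and a non-model of it.

## 2. Admissible and Restrained Revision

We use the semantic forms of the postulates, whose equivalence with the syntactic forms is proved by Darwiche and Pearl (1997) and Booth and Meyer (2006). Under RAGM, the version of the AGM postulates adopted by Booth and Meyer, every state $\mathbb E$ has a total preorder $\preceq_{\mathbb E}$ on $V$. The models of its knowledge base $B(\mathbb E)$ form the first level, and the first level of $\preceq_{\mathbb E*A}$ is $\min(A,\preceq_{\mathbb E})$. An operator is *admissible* if it satisfies RAGM together with (C1), (C2) and (P), whose semantic forms are:

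**(CR1)** If $x,y\in A$, then $x\preceq_{\mathbb E*A}y$ iff $x\preceq_{\mathbb E}y$.

**(CR2)** If $x,y\notin A$, then $x\preceq_{\mathbb E*A}y$ iff $x\preceq_{\mathbb E}y$.

**(PR)** If $x\in A$, $y\notin A$ and $x\preceq_{\mathbb E}y$, then $x\prec_{\mathbb E*A}y$.

*Lexicographic revision*, written $*_{\mathrm L}$, is the admissible operator that puts all of $A$ before all of $V\setminus A$. *Restrained revision* moves $\min(A,\preceq_{\mathbb E})$ to the front, keeps every strict comparison among the remaining worlds, and breaks ties between models and non-models of $A$ in favour of the models. Both operators satisfy Booth and Meyer's postulate (U), which says that the penultimate input is always either believed or disbelieved. Its semantic form is:

**(UR)** If $x\in A$ and $y\notin A$, then $x$ and $y$ are not tied in $\mathbb E*A$.

An operator is *on total preorders* if its states are exactly the total preorders on $V$. We call an admissible operator that satisfies (U) *separating*. The following facts will be used throughout.

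**Proposition 1.** *Let $*$ be separating.*

1. *The levels of $\mathbb E*A$ are the non-empty sets $Z\cap A$ and $Z\setminus A$, where $Z$ ranges over the levels of $\mathbb E$.*
2. *After the first pass of $\Gamma$, no input of $\Gamma$ splits a level of any later state.*
3. *Two worlds that agree on every input of $\Gamma$ are related in $\mathbb E*\Gamma^t$ as they are in $\mathbb E$.*

**Proof:** By (CR1), (CR2) and (UR), two worlds are tied in $\mathbb E*A$ iff they are tied in $\mathbb E$ and agree on $A$. This gives (1), and (2) follows. Part (3) is immediate from (CR1) and (CR2). $\Box$

In $\mathbb E*_{\mathrm L}\Gamma$, two worlds that disagree on some input are ordered by the last such input. With part (3), this gives $\mathbb E*_{\mathrm L}\Gamma*_{\mathrm L}\Gamma=\mathbb E*_{\mathrm L}\Gamma$. This is the familiar idempotence of the product of ordered partitions (see Brown, 2000).

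## 3. Repeated Messages

Taken as a general principle, Booth and Meyer's expectation about a repeated pair of inputs becomes the following postulate.

**(Rep)** $B(\mathbb E*\Gamma*\Gamma*\beta)=B(\mathbb E*\Gamma*\beta)$ for all $\mathbb E$, $\Gamma$ and $\beta$.

Letting $\beta$ range over sentences with two models shows that its semantic counterpart is:

**(RepR)** $\preceq_{\mathbb E*\Gamma*\Gamma}\;=\;\preceq_{\mathbb E*\Gamma}$ for all $\mathbb E$ and $\Gamma$.

Anyone who thinks that repetition can strengthen a belief will reject (Rep). Our second postulate allows repetition to have an effect for as long as one likes, and asks only that the knowledge base come to rest.

**(Set)** For all $\mathbb E$ and $\Gamma$, the sequence $B(\mathbb E*\Gamma^t)$, $t=1,2,\dots$, is eventually constant.

An operator satisfying (Set) is said to *settle*. We inspect the knowledge base only at the end of each pass, since a message such as $p,\neg p$ forces changes within a pass. Restrained revision does not settle, as a three-suspect version of Darwiche and Pearl's murder example shows.

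**Example 1.** We believe that exactly one of Paul, Quentin and Ruth is guilty, and have no preference among them. Let $p,q,r$ express their guilt, and let $P,Q,R$ be the three worlds in which exactly one is guilty. The case file reads
$$r,\quad p\vee q,\quad q,\quad p\vee r,\quad p,\quad q\vee r .$$
In fact all three are guilty, so every entry is true. Under restrained revision $P,Q,R$ stay ahead of all other worlds, and the first reading leaves them in the order $QPR$. The next two readings go as follows.

| start | $r$ | $p\vee q$ | $q$ | $p\vee r$ | $p$ | $q\vee r$ |
|---|---|---|---|---|---|---|
| $QPR$ | $RQP$ | $QRP$ | $QRP$ | $RQP$ | $PRQ$ | $RPQ$ |
| $RPQ$ | $RPQ$ | $PRQ$ | $QPR$ | $PQR$ | $PQR$ | $QPR$ |

After every odd reading we believe that Quentin acted alone, and after every even reading that Ruth did.

One might hope to avoid this with a little less restraint, or with richer epistemic states. The following condition shows how much restraint would have to be given up.

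**(Cau)** If $\preceq_{\mathbb E}$ is linear, with first world $r$ and last two worlds $c\prec_{\mathbb E}d$, then $r\prec_{\mathbb E*\{c,d\}}d$.

Here the agent learns that one of its two least plausible worlds obtains, and comes to believe $c$. (Cau) asks only that the very last world, $d$, should not catch up with the previous favourite. It follows from Booth and Meyer's postulate (D), and it also holds for natural revision (Boutilier, 1996). In the next result the epistemic states are arbitrary. It therefore covers agents that remember their history, or that switch among operators satisfying the hypotheses.

**Theorem 1.** *There is a message $\Gamma$ of length $3(N-1)$ with the following property. For every operator satisfying RAGM, (C2) and (Cau), and every state $\mathbb E$, the knowledge bases $B(\mathbb E*\Gamma^t)$, $t\ge1$, alternate between two distinct complete theories.*

**Proof:** For distinct worlds $c,d,r$, let $T(c,d;r)$ consist of the singletons of all worlds other than $c$ and $d$, with $\{r\}$ last, followed by $\{c,d\}$. By RAGM and (CR2), the singletons arrange those worlds linearly, with $r$ first and all of them ahead of $c$ and $d$. They do not alter the relation between $c$ and $d$. By RAGM and (Cau), the effect of $T(c,d;r)$ is therefore as follows.

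- If $c\prec d$ beforehand, then afterwards $c$ alone is first and $c\prec r\prec d$.
- If $d\prec c$ beforehand, then afterwards $d$ alone is first and $d\prec r\prec c$.
- If $c\sim d$ beforehand, then afterwards $c\prec r$.

Let $\Gamma$ be $T(c,d;r),\,T(c,r;d),\,T(d,r;c)$. If a pass starts with $c\preceq d$, its three parts yield in turn $c\prec r$, then $d\prec r$, then $d\prec c$ with $d$ alone first. If it starts with $d\prec c$, they yield $r\prec c$, then $r\prec d$, then $c\prec d$ with $r$ alone first. So the two cases alternate. $\Box$

## 4. Operators that Settle

An operator can violate (Cau) and still be far from lexicographic. It might, for instance, show restraint only when the input meets one particular combination of levels. We now show that, for structural separating operators on total preorders, a single lapse of this kind on an input that splits no level is fatal.

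**Definition 1.** The *pattern* of $(\mathbb E,A)$ records for each level of $\mathbb E$, in order, whether it is contained in $A$, disjoint from $A$, or split by $A$. A separating operator on total preorders is *structural* if the order in which it arranges the sets $Z\cap A$ and $Z\setminus A$ of Proposition 1, indexed by the position of $Z$, depends only on the pattern.

So a structural operator ignores the names of the worlds, which is the neutrality condition of Chandler and Booth (2019), and it ignores how many worlds each of these sets contains. Restrained and lexicographic revision are structural. Many other operators are too, since an admissible outcome may be chosen independently for each pattern.

The proof takes place in a simpler setting.

**Definition 2.** Let $W$ be a finite set. A *list* is a linear ordering of $W$. A *list operator* assigns to each list $\lambda$ and each non-empty $A\subseteq W$ a list $\lambda\circ A$ such that

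- **(L1)** the first element of $\lambda\circ A$ is the first element of $A$ in $\lambda$;
- **(L2)** the elements outside $A$ keep their relative order.

It is *neutral* if it commutes with all permutations of $W$. It is *lexicographic* if it always moves $A$ to the front with its internal order intact. It *wavers* if, for some $\lambda$ and $\Gamma$, the first element of $\lambda\circ\Gamma^t$ alternates between two distinct values.

Let $*$ be a separating operator on total preorders and $W$ a partition of $V$. The states whose set of levels is $W$ are the lists of $W$. By Proposition 1, this collection of states is closed under revision by unions of blocks. So $*$ *induces* a list operator on $W$, which is neutral if $*$ is structural.

By (L1) and (L2), a singleton input moves its element to the front and changes nothing else (compare the single-class revisions of Liberatore, 2025b). For a sequence $P$ of distinct elements, let ${\uparrow}P$ be the sequence of their singletons in reverse order. It places $P$ at the front of any list and keeps the order of the remaining elements.

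The idea is to regard the relative order of two elements as a stored bit, and to ask where that bit can be copied.

**Definition 3.** For $c\ne d$ and $e\ne f$, write $(c,d)\Rightarrow(e,f)$ if there is a message $\Gamma$ such that, for every list $\lambda$, $e$ precedes $f$ in $\lambda\circ\Gamma$ iff $c$ precedes $d$ in $\lambda$. This is a *leak* if $\{c,d\}\neq\{e,f\}$.

The relation $\Rightarrow$ is transitive. Also, $(c,d)\Rightarrow(e,f)$ holds iff its *mirror image* $(d,c)\Rightarrow(f,e)$ does. To establish an instance it is enough to look at two lists.

**Lemma 2.** *Let $R$ be an ordering of $W\setminus\{c,d\}$. If $e$ precedes $f$ in $Rcd\circ\Delta$ and $f$ precedes $e$ in $Rdc\circ\Delta$, then $(c,d)\Rightarrow(e,f)$.*

**Proof:** The sequence ${\uparrow}R$ sends every list to $Rcd$ or to $Rdc$, according to the order of $c$ and $d$ in that list. So ${\uparrow}R$ followed by $\Delta$ is the required message. $\Box$

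**Lemma 3.** *A list operator without leaks is lexicographic.*

**Proof:** Let $c,d$ be distinct and let $R$ order the other elements. The list $Rcd\circ\{c,d\}$ begins with $c$, and $Rdc\circ\{c,d\}$ begins with $d$. If some $r$ in $R$ preceded $d$ in the former, Lemma 2 would give the leak $(c,d)\Rightarrow(r,d)$. Hence $Rcd\circ\{c,d\}=cdR$ by (L2), and symmetrically $Rdc\circ\{c,d\}=dcR$.

Now take any two lists $PcdQ$ and $PdcQ$ that differ by an adjacent transposition, and put $R=PQ$. The message $\{c,d\},{\uparrow}P$ takes $Rcd$ to the first of them and $Rdc$ to the second. So, for every $A$, the lists $PcdQ\circ A$ and $PdcQ\circ A$ agree on every pair other than $\{c,d\}$, since otherwise Lemma 2 would give a leak.

Two lists that agree on a pair $\{x,y\}$ are connected by adjacent transpositions none of which exchanges $x$ and $y$. It follows that, for fixed $A$, the order of $x$ and $y$ in $\lambda\circ A$ depends only on their order in $\lambda$.

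Let $x\in A$. If $x$ precedes $y$ in $\lambda$, we may replace $\lambda$ by a list beginning with $x$. If $y\notin A$ and $y$ precedes $x$, we may replace $\lambda$ by a list beginning with $yx$. In both cases (L1) shows that $x$ precedes $y$ in $\lambda\circ A$. Together with (L2), this says that the operator is lexicographic. $\Box$

Under neutrality one leak gives rise to many, and these can be chained so as to return a bit to its original place with the opposite value.

**Lemma 4.** *A neutral list operator that is not lexicographic wavers.*

**Proof:** Suppose first that $(c,d)\Rightarrow(d,c)$ for some $c,d$, by a message $\Gamma$. Append the input $\{c,d\}$ to $\Gamma$. By (L1), this keeps the order of $c$ and $d$ and puts the earlier one first. Each pass then reverses $c$ and $d$, so the operator wavers. Call such an instance of $\Rightarrow$ a *reversal*.

By Lemma 3 there is a leak, so $|W|\geq3$. By neutrality, every image of a leak under a permutation of $W$ is again a leak. Up to mirror images there are three kinds. Different letters below denote different elements.

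*(i) $(u,v)\Rightarrow(u,w)$.* The mirror image is $(v,u)\Rightarrow(w,u)$. Using both forms,
$$(c,d)\Rightarrow(c,w)\Rightarrow(d,w)\Rightarrow(d,c).$$

*(ii) $(u,v)\Rightarrow(w,z)$.* Then $(c,d)\Rightarrow(w,z)\Rightarrow(d,c)$.

*(iii) $(u,v)\Rightarrow(v,w)$.* If $|W|\ge4$, then
$$(c,d)\Rightarrow(d,u)\Rightarrow(u,v)\Rightarrow(v,d)\Rightarrow(d,c).$$

This proves the lemma for $|W|\ge4$. For $W=\{a,b,c\}$ we argue directly, noting that (i) needs only three elements. The effect of singletons is forced. So, by neutrality, the operator is determined by its effect on $abc$ for the inputs $\{b,c\}$, $\{a,b\}$, $W$ and $\{a,c\}$. For each of these, (L1) leaves one alternative to the lexicographic outcome.

- If $abc\circ\{b,c\}=bac$, then $acb\circ\{b,c\}=cab$. Lemma 2 gives $(b,c)\Rightarrow(b,a)$, a leak of kind (i). So assume from now on that $abc\circ\{b,c\}=bca$.
- If $abc\circ\{a,b\}=acb$, then two revisions by $\{a,b\}$ take $cab$ to $acb$ and $cba$ to $bca$. This gives $(a,b)\Rightarrow(a,c)$, again of kind (i).
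- If $abc\circ W=acb$, then $acb\circ W=abc$, which gives the reversal $(b,c)\Rightarrow(c,b)$.
- If $abc\circ\{a,c\}=abc$, consider the message $\{a,c\},\{b,c\},\{a,b\}$. It takes $abc$ through $abc,\,bca,\,bca$, and it takes $bca$ through $cab,\,cab,\,abc$. So it exchanges $abc$ and $bca$.

In every case the operator wavers. $\Box$

We can now state the main result.

**Theorem 5.** *Let $*$ be a structural admissible operator on total preorders that satisfies (U). The following are equivalent.*

1. *$*$ settles.*
2. *$\mathbb E*A=\mathbb E*_{\mathrm L}A$ whenever $A$ splits no level of $\mathbb E$.*
3. *$\mathbb E*\Gamma^t=\mathbb E*_{\mathrm L}\Gamma$ for all $\mathbb E$, all $\Gamma$ and all $t\ge2$.*

*If they fail, there are $\mathbb E$ and $\Gamma$ for which $B(\mathbb E*\Gamma^t)$ alternates forever between two mutually inconsistent knowledge bases.*

**Proof:** Suppose (2) fails for some state and input, and let $W$ be the set of levels of that state. The list operator induced on $W$ is neutral and not lexicographic, so it wavers by Lemma 4. Distinct blocks of $W$ are disjoint, so the two knowledge bases involved are mutually inconsistent. This proves that (1) implies (2). It also proves the final claim, once the equivalence is established.

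Assume (2) and let $t\ge2$. By Proposition 1(2), every revision in the last pass of $\Gamma^t$ is lexicographic. So two worlds that disagree on some input of $\Gamma$ are ordered in $\mathbb E*\Gamma^t$ by the last such input. By Proposition 1(3), any other two worlds are related as in $\mathbb E$. This describes $\mathbb E*_{\mathrm L}\Gamma$, so (3) holds. Finally, (3) clearly implies (1). $\Box$

The bound $t\ge2$ cannot be improved. The operator that acts in the restrained way when the input splits some level, and lexicographically otherwise, satisfies (2) without being lexicographic. Such an operator can delay the lexicographic verdict by one pass, and by Theorem 5 no operator in this class that settles can delay it further.

For (Rep) the conclusion is stronger, and neither (U) nor any symmetry has to be assumed.

**Theorem 6.** *An admissible operator on total preorders satisfies (Rep) iff it is lexicographic revision.*

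**Proof:** We saw in Section 2 that $*_{\mathrm L}$ satisfies (RepR). Conversely, let $*$ be admissible and satisfy (RepR). If some $x\in A$ and $y\notin A$ were tied in $\mathbb E*A$, then (PR) would separate them in $\mathbb E*A*A$, contradicting (RepR). So $*$ is separating, and it induces a list operator on every partition $W$ of $V$.

Suppose one of these has a leak $(c,d)\Rightarrow(e,f)$, witnessed by $\Gamma$. Let $R$ order $W\setminus\{e,f\}$, and let $\Gamma'$ be $\Gamma$ followed by ${\uparrow}R$. Then $\lambda\circ\Gamma'$ is $Ref$ if $c$ precedes $d$ in $\lambda$, and $Rfe$ otherwise. Since $\{c,d\}\ne\{e,f\}$, these two lists agree on $c$ and $d$. Hence $\lambda\circ\Gamma'\circ\Gamma'$ is the same for all $\lambda$, whereas $\lambda\circ\Gamma'$ takes two values. This contradicts (RepR). By Lemma 3, then, $*$ is lexicographic on every input that splits no level.

For arbitrary $\mathbb E$ and $A$, the input $A$ splits no level of $\mathbb E*A$. So
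$$\mathbb E*A=\mathbb E*A*A=(\mathbb E*A)*_{\mathrm L}A .$$
Thus all of $A$ precedes all of $V\setminus A$ in $\mathbb E*A$, and (CR1) and (CR2) give $\mathbb E*A=\mathbb E*_{\mathrm L}A$. $\Box$

## 5. Restrained Revision as a Computer

In this section $*$ is restrained revision. Suppose that a set $X$ of worlds is linearly ordered and precedes all other worlds. An input that meets $X$ then *moves* its first model in $X$ to the front, and leaves the rest of $X$ in order and ahead of the other worlds. All the constructions below take place within such a set.

A *register* $s$ is a pair of worlds $s^0,s^1$, and different registers are disjoint. The register has *value* $v$ if $s^v$ precedes $s^{1-v}$. We then call $s^v$ its *leading* world and $s^{1-v}$ its *trailing* world. Because only the best model of an input moves, one world can shield another, and this provides a conditional instruction.

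**Lemma 7.** *Let $s_1,\dots,s_j$ be registers, let $v_1,\dots,v_j\in\{0,1\}$, and let $x$ be a world outside these registers that precedes all their trailing worlds. The message*
$$\{s_1^0,s_1^1\},\ \dots,\ \{s_j^0,s_j^1\},\ \{x,s_1^{1-v_1},\dots,s_j^{1-v_j}\}$$
*moves $x$ to the front if each $s_i$ has value $v_i$, and does not move $x$ otherwise. Any other world that it moves is the leading world of some $s_i$.*

**Proof:** The first $j$ inputs put the leading worlds ahead of $x$ and leave the trailing worlds behind it. If each $s_i$ has value $v_i$, all the other members of the last input are trailing, so $x$ moves. Otherwise one of them is leading, and the first member of the last input is a leading world. $\Box$

We call this message a *guarded move* of $x$, conditional on $s_1=v_1,\dots,s_j=v_j$. It changes no value of an $s_i$ and moves none of their trailing worlds, so guarded moves can be performed one after another.

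In particular we can carry out an *assignment* $o:=f(s_1,\dots,s_j)$ to a further register $o$, for any Boolean function $f$. The inputs $\{o^1\},\{o^0\}$ give $o$ the value $0$ and put $o^1$ ahead of all worlds outside $o$. We then make one guarded move of $o^1$ for each term in a disjunctive normal form of $f$. Afterwards $o$ has the required value and all other registers are unchanged. If $f$ is a literal or a disjunction of two literals, this takes at most six inputs, each containing at most two worlds.

For the complexity question, an initial state is specified by a sequence $\Delta$ of inputs applied to the *flat* state $\mathbb E_0$, in which all worlds are tied.

**Theorem 8.** *Given sequences $\Delta$ and $\Gamma$ of consistent sentences, it is PSPACE-complete to decide whether $B(\mathbb E_0*\Delta*\Gamma^t)$ is eventually constant under restrained revision. Hardness holds even if $\Delta$ is the single sentence saying that exactly one atom is true, and each sentence of $\Gamma$ is an atom or a disjunction of two atoms.*

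**Proof:** *Membership.* List $\Delta$ followed by $\Gamma$ as $\alpha_1,\dots,\alpha_n$. By Proposition 1, the levels after $j$ revisions are the non-empty sets of worlds sharing a vector of truth values on $\alpha_1,\dots,\alpha_j$. Let $\mu_j$ be the vector of the first level. Given $\mu_1,\dots,\mu_j$, any two worlds can be compared after step $j$ in polynomial time, by replaying the definition of restrained revision on that pair. Exhaustive search then finds $\mu_{j+1}$ in polynomial space. In the same way we find, for each sentence $\gamma_i$ of $\Gamma=\gamma_1,\dots,\gamma_k$, the vector $m_i$ of the first level satisfying $\gamma_i$ after step $n$.

From then on no level is split. A revision by $\gamma_j$ moves the level $m_j$ to the front. It therefore replaces $m_i$ by $m_j$ if $m_j$ satisfies $\gamma_i$, and leaves $m_i$ unchanged otherwise. So the tuple $(m_1,\dots,m_k)$ evolves by a polynomial-time rule, and $m_k$ determines the knowledge base at the end of each pass. The tuple has at most $2^{nk}$ values. We simulate $2^{nk}$ passes and then test whether $m_k$ is constant over the next $2^{nk}$. This needs only polynomial space.

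*Hardness.* Take a deterministic polynomial-space machine that always halts, and an input word. Encode configurations by $\ell$ bits, so that the machine halts in fewer than $2^\ell$ steps, and let halting configurations be their own successors. Define a map $F$ on triples consisting of an $\ell$-bit string $z$, an $\ell$-bit clock and a flag $h$.

- If the clock is not $0$, replace $z$ by its successor configuration, defined arbitrarily if $z$ is not a configuration.
- If the clock is $0$, flip $h$ if $z$ is accepting, and then reset $z$ to the initial configuration.
- In either case, increase the clock by one modulo $2^\ell$.

From any starting triple, the flag is eventually constant iff the machine rejects. A circuit for $F$, whose gates are disjunctions of two literals, can be built in polynomial time.

Take a register for each bit of the triple and for each gate. The message $\Gamma$ evaluates the gates in topological order by assignments, copies the output gates to the registers of the triple, and ends with $\{h^0,h^1\}$.

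To write $\Gamma$ with sentences, take one atom $p_x$ for each register world $x$, and let $x$ be the valuation in which only $p_x$ is true. Let $X$ be the set of these valuations. Write the input $\{x\}$ as $p_x$ and the input $\{x,y\}$ as $p_x\vee p_y$, which have the intended models within $X$. The sentence in $\Delta$ makes $X$ the first level. Every later input meets $X$, so $X$ stays ahead of all other worlds.

Every register is assigned to during $\Gamma$, so every $p_x$ occurs in $\Gamma$. By Proposition 1, $X$ is therefore linearly ordered after the first pass. Each later pass applies $F$ to the stored triple, and ends with the leading world of $h$ as the only model of the knowledge base. So the knowledge base is eventually constant iff the machine rejects. PSPACE is closed under complement, and the result follows. $\Box$

All the sentences of $\Gamma$ in this reduction hold in the valuation that makes every atom true. If $F$ is replaced by a binary counter, with its overflow bit as the flag, the same construction gives messages of $k$ such sentences whose beliefs have period $2^{\Omega(k)}$.

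We now fix the language and allow messages of any length. Let $\mathrm{per}(N)$ be the largest eventual period of a sequence $B(\mathbb E*\Gamma^t)$ over $N$ worlds. Registers store only one bit per two worlds, so they cannot give more than $2^{N/2}$ different values. To do better we store information in the order of a whole block of worlds. The difficulty is that reading such an order disturbs it.

**Lemma 9.** *Let $Y$ be a block of $b\geq2$ worlds, and let $S$ be a bank of $\rho=(b-1)\lceil\log_2b\rceil$ registers disjoint from $Y$. There is an injective code $\kappa$ from the orderings of $Y$ to $\{0,1\}^\rho$, and there are two messages, moving only worlds of $Y$ and $S$, with the following effects.*

1. *Read: if $Y$ is in the order $\pi$ beforehand, then $S$ holds $\kappa(\pi)$ afterwards.*
2. *Write: if $S$ holds $\kappa(\pi)$ beforehand, then $Y$ is in the order $\pi$ afterwards.*

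**Proof:** Identify $Y$ with $\{0,\dots,b-1\}$. For $U\subseteq Y$, let $\sigma(U)$ be the sum of its elements modulo $b$. Given $\pi$, let $U_j$ consist of its last $b-j$ elements, and let $\kappa(\pi)$ list $\sigma(U_1),\dots,\sigma(U_{b-1})$ in binary. For $j<b$, the $j$th element of $\pi$ is $\sigma(U_{j-1})-\sigma(U_j)$ modulo $b$. So $\kappa$ is injective. Let $s_{j,i}$ be the register for bit $i$ of $\sigma(U_j)$.

*Read.* Begin with all the singletons $\{s_{j,i}^1\}$, followed by all the singletons $\{s_{j,i}^0\}$. Every register of $S$ now has value $0$ and lies ahead of $Y$. Then, for $j=1,\dots,b-1$, give:

- (a) every subset of $Y$ of size $b-j+1$, once each;
- (b) the input $U\cup\{s^1_{j,i}\}$, for every $U\subseteq Y$ of size $b-j$ and every $i$ such that bit $i$ of $\sigma(U)$ is $1$.

Call a world *touched* if it has moved since the opening singletons. Touched worlds precede the untouched worlds of $S$. These in turn precede the untouched worlds of $Y$, which are still in the order given by $\pi$.

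We claim that stage $j$ begins with $U_{j-1}$ as the untouched part of $Y$. This is true for $j=1$. In (a), every set other than $U_{j-1}$ contains a touched world, and so moves a world already touched. The set $U_{j-1}$ moves its first element. The untouched part of $Y$ is then $U_j$.

In (b), an input with $U\ne U_j$ again contains a touched world, and so touches nothing new. An input with $U=U_j$ moves $s_{j,i}^1$. This proves the claim for $j+1$. It also shows that $s^1_{j,i}$ is touched iff bit $i$ of $\sigma(U_j)$ is $1$. No $s^0_{j,i}$ is ever touched, so $S$ ends up holding $\kappa(\pi)$.

*Write.* First give the singletons of all the worlds of $Y$, which puts $Y$ ahead of $S$. Then, for each ordering $\pi'$ of $Y$ and each $y\in Y$ taken in the reverse of the order $\pi'$, make a guarded move of $y$ conditional on $S=\kappa(\pi')$. By Lemma 7 only the moves for $\pi'=\pi$ take effect, and they leave $Y$ in the order $\pi$. $\Box$

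**Theorem 10.** *For restrained revision, $\mathrm{per}(N)\le N!$, and $\mathrm{per}(N)\geq(N!)^{1-o(1)}$ as $N\to\infty$. The lower bound is attained by messages whose inputs have a common model.*

**Proof:** By Proposition 1, all states after the first pass are orderings of one and the same set of at most $N$ levels. This gives the upper bound.

For the lower bound, take $m$ disjoint blocks $Y_1,\dots,Y_m$ of $b$ worlds each, two banks $S$ and $S'$ of $\rho$ registers each, two more registers $u$ and $u'$, and one spare world $w$. This requires $mb+4\rho+5\le N$. Start from a linear order with $w$ last. Number the orderings of a block from $0$ to $b!-1$, so that the blocks hold the digits of an $m$-digit number in base $b!$.

The message $\Gamma$ first sets the carry $u$ to $1$. It then does the following for $i=1,\dots,m$.

1. Read $Y_i$ into $S$.
2. By assignments, put into $S'$ the code of the digit plus $u$, modulo $b!$.
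3. Set $u'$ to $1$ if $u=1$ and the digit is $b!-1$, and to $0$ otherwise. Then copy $u'$ to $u$.
4. Write $S'$ into $Y_i$.

The last input is $\{u^0,u^1\}$.

Work on one block moves no world of another block, so each pass adds one to the stored number, modulo $(b!)^m$. A pass ends with $u^1$ first if the number overflows, and with $u^0$ first otherwise. The knowledge bases therefore have least period $(b!)^m$. Adding $w$ to every input changes nothing, since $w$ is last and never moves, and it gives the inputs a common model.

Finally, choose $b=\lfloor N/\log_2^2N\rfloor$ and $m$ as large as possible. Then $\rho=O(N/\log N)$, so $mb=(1-o(1))N$. Also $\log b!=(1-o(1))\,b\log N$. Hence
$$\log\,(b!)^m=(1-o(1))\,N\log N=(1-o(1))\log N!\,. \qquad\Box$$

## 6. How Much Restraint an Agent Can Afford

Within the scope of Theorem 5, an agent that must reach a verdict can be restrained only about inputs that draw a distinction it has not drawn before. Even then, restraint makes no difference after the second hearing. Two examples show that this conclusion depends both on the symmetry of the operator and on the identification of states with total preorders.

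**Example 2.** Fix a linear order $\mathbb F$ beginning $z\,y\,x$. Let $*$ be lexicographic revision, except that $\mathbb F*\{z,x\}=\mathbb F$. This operator is admissible, satisfies (U), and violates conditions (2) and (3) of Theorem 5. It nevertheless settles.

Every pair of worlds other than $\{x,y\}$ is treated lexicographically. So from the second pass on, its order at each point of the message is the same in every pass. If no input separates $x$ from $y$, their relation never changes. Otherwise they are not tied after the first pass, and each later input acts on their order either as the identity or as a constant, in the same way in every pass. A composition of such maps is idempotent.

**Example 3.** Let a state consist of a total preorder together with the last $N-1$ inputs. Revise in the restrained way if those inputs were distinct singletons, and lexicographically otherwise. This operator is admissible, satisfies (U), and treats all worlds alike.

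When a message is repeated, the choice of rule at each point of the message is eventually the same in every pass. Either all late steps are lexicographic, or every late pass contains a step whose prior ordering is fixed by the message alone. In both cases the operator settles. Yet if $\lambda$ is a linear order with first world $x$ and last world $y$, every pass of the message ${\uparrow}\lambda,\{x,y\}$ ends in $\lambda$. This is not the lexicographic result.

Booth and Meyer argue that the choice among admissible operators calls for richer epistemic states. Our results give a further reason for that view. A structural separating operator that settles, and that ends up anywhere other than where lexicographic revision does, cannot work with total preorders alone. Theorem 1 marks a limit to what enrichment can achieve, since no additional structure helps as long as (Cau), or the stronger (D), is retained.

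In summary, restrained and lexicographic revision are opposite extremes in their long-run behaviour as well as in a single step. One pass exhausts the effect of a message under lexicographic revision. Under restrained revision a repeated message can run an arbitrary polynomial-space computation.

Several questions remain. We do not know whether (1) still implies (2) in Theorem 5 for pattern-based admissible operators that violate (U). Such operators can create ties, so the reduction to lists is not available. It would also be useful to characterise the operators on enriched states that settle, and to find natural classes of messages on which restrained revision does so. Theorem 8 shows that restricting attention to short, jointly consistent clauses is not enough.

## References

Baltag, A., & Smets, S. (2009). Group belief dynamics under iterated revision: Fixed points and cycles of joint upgrades. In *Proceedings of TARK 2009*.

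Booth, R., & Meyer, T. (2006). Admissible and restrained revision. *Journal of Artificial Intelligence Research*, 26, 127–151.

Boutilier, C. (1996). Iterated revision and minimal change of conditional beliefs. *Journal of Philosophical Logic*, 25(3), 263–305.

Brown, K. S. (2000). Semigroups, rings, and Markov chains. *Journal of Theoretical Probability*, 13, 871–938.

Chandler, J., & Booth, R. (2019). Elementary iterated revision and the Levi identity. arXiv:1907.01224.

Darwiche, A., & Pearl, J. (1997). On the logic of iterated belief revision. *Artificial Intelligence*, 89, 1–29.

Glaister, S. M. (1998). Symmetry and belief revision. *Erkenntnis*, 49, 21–56.

Liberatore, P. (1997). The complexity of iterated belief revision. In *Proceedings of ICDT 1997*.

Liberatore, P. (2023). Mixed iterated revisions: Rationale, algorithms, and complexity. *ACM Transactions on Computational Logic*, 24. Preprint arXiv:2104.03571.

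Liberatore, P. (2025a). Forgetting in short and heterogeneous sequences of belief revisions. arXiv:2504.13986.

Liberatore, P. (2025b). Iterated belief revision: From postulates to abilities. arXiv:2507.02319.

Nayak, A. C. (1994). Iterated belief change based on epistemic entrenchment. *Erkenntnis*, 41, 353–390.

Sauerwald, K., & Beierle, C. (2022). Iterated belief change, computationally. arXiv:2202.08856.

Schwind, N., Konieczny, S., & Pino Pérez, R. (2023). Iteration of iterated belief revision. In *Proceedings of KR 2023*.
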